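# The matching polytope needs exponentially many convex constraints or one of quadratic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An extended formulation describes a polytope as the projection of a set that is cut out by simple constraints. The perfect matching polytope of the complete $n$-node graph is known to need exponential size when the constraints are linear or semidefinite. We allow *arbitrary* convex constraints and measure only their dimension, which is the number of affine forms that a constraint depends on.

We show that every such formulation has $2^{\Omega(n)}$ constraints or a constraint of dimension $\Omega(n^2)$. Both alternatives are optimal up to the implied constants, and the same result holds for the TSP polytope.

For $(1+\varepsilon)$-approximations of the matching polytope with fixed $\varepsilon\le 1/40$, the critical dimension drops from quadratic to about linear. There, $O(n^2)$ constraints of dimension $O(n\log n)$ suffice. In contrast, for fixed $0<\gamma<1$ one needs $n^{\Omega(\gamma/\varepsilon)}$ constraints of dimension $n^{1-\gamma}$.

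## 1 Introduction

A polytope with exponentially many facets may still be the projection of a polyhedron with few facets. The least number needed is its *extension complexity*. Yannakakis [Yan91] expressed this number as a nonnegative rank, and Fiorini et al. [FMP+15] proved exponential lower bounds for the correlation polytope. Rothvoss [Rot17] then showed that the perfect matching polytope has extension complexity $2^{\Omega(n)}$, although one can optimize over it in polynomial time. His bound was extended to approximations by Braun and Pokutta [BP15] and by Sinha [Sin18], and recently to semidefinite programs [Ope26].

Each of these results concerns one particular kind of constraint, and many others are in use. Conic solvers accept exponential, power and relative entropy cones. Lagrangian and Dantzig–Wolfe decompositions impose the convex hull of the solutions of a subproblem, which can be any polytope. This suggests a model in which the kind of constraint is left open.

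**Definition.** For integers $r,k\ge1$, an *$(r,k)$-formulation* of a convex set $K$ is a representation
$$K=\pi(Q),\qquad Q=\{z\in L\mid A_i(z)\in K_i\ \text{ for } i=1,\dots,r\}.$$
Here $L$ is an affine space, $\pi$ and $A_i:L\to\mathbb R^k$ are affine maps, and $K_1,\dots,K_r\subseteq\mathbb R^k$ are convex sets. We speak of $r$ *constraints of dimension $k$*.

A linear inequality has dimension 1, however many variables it involves. The sets $K_i$ need not be tractable or even semialgebraic. Since projections of convex sets are convex, variables that are private to one subproblem do not count towards its dimension.

The lower bounds for products of small cones that we know of do not settle this model. Fawzi and Parrilo [FP13] treat the correlation polytope and semidefinite blocks of fixed size. Saunderson [Sau19] allows general cones with short chains of faces, but his obstruction needs infinitely many extreme rays and does not apply to a polytope. One could also replace each $K_i$ by a linear or semidefinite formulation. This may cost a factor $2^{\Omega(k)}$ [BDP15, PP26], so for matchings it cannot go beyond $k=O(n)$.

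Let $G=(V,E)$ be the complete graph on $n\ge2$ nodes. We write $\delta(U)$ for the edges with one endpoint in $U$ and $E(U)$ for those with both. By Edmonds [Edm65], the convex hull of all matchings is
$$P_M=\Big\{x\in\mathbb R^E_{\ge0}\ \Big|\ x(\delta(v))\le1\ \ \forall v\in V;\quad x(E(U))\le\tfrac{|U|-1}{2}\ \ \forall U\subseteq V,\ |U|\text{ odd}\Big\}.$$
For even $n$, the perfect matching polytope $P_{PM}$ is the face on which all degree constraints are tight. It has two obvious formulations. Edmonds' system has $2^{O(n)}$ constraints of dimension 1, and the statement "$x\in P_{PM}$" is a single constraint of dimension $\binom n2$. Is there anything substantially better in between?

### 1.1 Our contribution

We show that there is not. Throughout, $c$ denotes a sufficiently small positive absolute constant.

**Theorem 1.** *Let $n$ be even. If $P_{PM}$ has an $(r,k)$-formulation, then $r\ge2^{cn}$ or $k\ge cn^2$.*

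The case $k=1$ is Rothvoss's theorem. The two formulations above show that neither alternative can be improved beyond the value of $c$.

For example, $P_{PM}$ has no formulation with $2^{o(n)}$ exponential cones, or with $2^{o(n)}$ quantum relative entropy or copositive cones of order $o(n)$. It also cannot be assembled from $2^{o(n)}$ subproblems that have $o(n^2)$ linking variables each, even if the subproblems are NP-hard. Theorem 1 is incomparable with [Ope26], which allows only semidefinite constraints but lets them be large.

**Corollary 2.** *The conclusion of Theorem 1 also holds for the TSP polytope on $n\ge3$ nodes and for the correlation polytope $\mathrm{conv}\{xx^T\mid x\in\{0,1\}^n\}$.*

Next, call a convex set $K$ a *$(1+\varepsilon)$-approximation* if $P_M\subseteq K\subseteq(1+\varepsilon)P_M$. Sinha [Sin18] proved that linear programs for such a set need $n^{\Omega(1/\varepsilon)}$ inequalities when $\varepsilon$ is fixed. We determine up to which dimension this remains true.

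**Theorem 3.** *Let $\varepsilon>0$ and suppose that a $(1+\varepsilon)$-approximation has an $(r,k)$-formulation.*

*(a) With $m:=\min\{n,1/\varepsilon\}$, one has $r\ge2^{cm}$ or $k\ge cm^2$.*

*(b) If $\varepsilon\le1/40$, then $r\ge\big(c\,\varepsilon^2n/(k\ln n)\big)^{c/\varepsilon}$.*

**Theorem 4.** *For $0<\varepsilon\le1$ and every integer $1\le g\le n$, some $(1+\varepsilon)$-approximation has a formulation with $O(n^2\lceil n/g\rceil^{2/\varepsilon})$ constraints of dimension $O(\varepsilon^{-5}g\ln n)$.*

Fix $\varepsilon\le1/40$ and $0<\gamma<1$. By these two theorems, the least number of constraints of dimension $n^{1-\gamma}$ lies between $n^{c\gamma/\varepsilon-o(1)}$ and $n^{2\gamma/\varepsilon+2+o(1)}$. In dimension $O(n\ln n)$, already $O(n^2)$ constraints suffice.

## 2 Our approach

We begin by turning a formulation into a matrix decomposition. The following is a version of the factorization theorem of Gouveia, Parrilo and Thomas [GPT13], and we include the short proof.

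**Lemma 5.** *Suppose $K$ has an $(r,k)$-formulation. Take finitely many points $x_b\in K$ and affine functions $g_a$ that are nonnegative on $K$. Then the matrix $(g_a(x_b))_{a,b}$ is a sum of $r$ nonnegative matrices of rank at most $k+1$.*

*Proof.* Replace $L$ by the affine hull of $Q$. Then the convex sets $C_i:=\{z\in L\mid A_i(z)\in K_i\}$ have a common interior point in $L$. Under this condition, an affine function that is nonnegative on $\bigcap_iC_i$ is a sum of affine functions, the $i$th of which is nonnegative on $C_i$ [Roc70, Cor. 16.4.1]. Write $g_a\circ\pi=\sum_ig_{a,i}$ in this way.

The set $C_i$ is a union of fibers of $A_i$, and $g_{a,i}$ is bounded below on it. Hence $g_{a,i}$ is an affine function of $A_i(z)$. Choose $z_b\in Q$ with $\pi(z_b)=x_b$. The matrices $(g_{a,i}(z_b))_{a,b}$ are as required. ∎

For an odd set $U$ and a perfect matching $M$, we call the edges in $\delta(U)\cap M$ *crossing* and define
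$$S(U,M):=|\delta(U)\cap M|-\tfrac12 .$$
Our main technical statement is about this matrix.

**Theorem 6.** *Let $n$ be even and $k\ge1$. If $S=S_1+\dots+S_r$ with nonnegative matrices $S_i$ of rank at most $k$, then $r\ge2^{cn}$ or $k\ge cn^2$.*

Theorem 1 follows by applying Lemma 5 to the functions $x(\delta(U))-\frac12$.

For Corollary 2, note that formulations pass to faces and projections, and that $P_{PM}$ is a projection of a face of the TSP polytope on $O(n)$ nodes [Yan91]. For the correlation polytope, take an even $n_0\approx n/2$ and the face on which $(\sum_{v\le n_0}x_v-1-2\sum_{v>n_0}x_v)^2=0$. The first $n_0$ coordinates of its vertices run through the odd subsets of $[n_0]$. The expression $\sum_{vw\in M}(x_v+x_w-2x_vx_w)-\frac12$ is affine in $xx^T$, so Lemma 5 decomposes the transpose of $S$.

Rothvoss's proof rests on the fact that a nonnegative rank-one matrix is supported on a rectangle. This is not available for higher rank. Moreover, $S$ itself has rank at most $\binom n2+1$, so whatever we prove about the summands must fail once $k$ is of order $n^2$. We will show the following:

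> *A typical summand of small rank does not notice when two random edges are made to cross.*

To make this precise, we use information theory, as in [BP15, GJW18]. For vectors, $\|F\|$ is the $\ell_1$-norm, while $|F|$, $F_+$ and the minimum $F\wedge F'$ are taken entrywise. For a density $p$ with respect to a uniform distribution, $D(p):=\mathbb E[p\ln p]$ is its relative entropy. We use Pinsker's inequality also in the form $\mathbb E_Y\|\mathrm{law}(X\mid Y)-\mathrm{law}(X)\|\le\sqrt{2I(X;Y)}$, and in its conditional version.

First we symmetrize. A *label* is a pair $\omega=(i,\psi)$, where $i\in[r]$ and $\psi$ is a permutation of the nodes. Put
$$S_\omega(U,M):=\frac{S_i(\psi U,\psi M)}{|V|!}.$$
These matrices are nonnegative, have rank at most $k$, and sum to $S$.

An *experiment* is a random pair $(U,M)$ together with a random variable $\xi$, called its *view*. An *outcome* $\tau=(\omega,x)$ consists of a label and a value of the view. The *profile* of the experiment is the vector
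$$F(\tau):=\mathbb E\big[S_\omega(U,M)\cdot\mathbf 1_{\xi=x}\big].$$
If the number of crossing edges is a constant $\ell$, then $\|F\|=\ell-\frac12$. In that case we draw a random label $\Omega$ with probabilities $S_\omega(U,M)/S(U,M)$, so that $F/\|F\|$ is the law of $(\Omega,\xi)$. Two facts will be used repeatedly.

- **Symmetry.** Renaming the nodes in an experiment only permutes the labels.
- **Low information.** The permutation in $\Omega$ is uniform and independent of the experiment. Hence the mutual information between $\Omega$ and all random choices of the experiment is at most $\ln r$.

The contradiction will come from comparing one, three and seven crossing edges. This is Rothvoss's quadratic measure increase, in the form with three and seven witnesses that is due to Göös, Jain and Watson [GJW18]. Recall that the Fano plane has seven 3-element *lines* in $[7]$, any two of which meet in exactly one point.

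**Lemma 7.** *Let $F_Z$ be nonnegative vectors with $\|F_Z\|=|Z|-\frac12$, where $Z$ is a single point, a line or $[7]$. Suppose that for all lines $z,z'$ with $z\cap z'=\{j\}$,*
$$\big\|(F_z-F_{[7]})_+\big\|\le\eta\qquad\text{and}\qquad\big\|\,|F_{z'}-F_{\{j\}}|\wedge F_z\big\|\le\eta.\tag{1}$$
*Then $\eta\ge1/56$.*

*Proof.* Put $G_z:=(F_z-\sum_{j\in z}F_{\{j\}})_+$, so that $\|G_z\|\ge\frac52-\frac32=1$. We have $G_z\le F_z$ and $G_{z'}\le|F_{z'}-F_{\{j\}}|$. Hence $\|G_z\wedge G_{z'}\|\le\eta$ for each of the 21 pairs of lines. Entrywise,
$$\sum_zG_z\le\max_zG_z+\sum_{\{z,z'\}}G_z\wedge G_{z'}\le F_{[7]}+\sum_z(F_z-F_{[7]})_++\sum_{\{z,z'\}}G_z\wedge G_{z'}.$$
Summing over all entries gives $7\le\frac{13}2+28\eta$. ∎

It remains to find profiles that satisfy (1) with a smaller $\eta$. Section 3 does this for Theorem 6, and Section 4 for Theorem 3(b).

## 3 The insensitivity of low-rank summands

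We may assume that $n=8h+14$ with $h$ large. Indeed, small $n$ are covered by the choice of $c$. Up to six surplus nodes can be kept outside $U$ and matched in a fixed way.

### 3.1 The partition into blocks

We split the nodes into

- a *core* $a_1,b_1,\dots,a_7,b_7$,
- $2h$ ordered *pairs*, and
- $h$ *quadruples*.

Pairs and quadruples are called *blocks*. The *state* of a block specifies whether it lies entirely inside $U$ (sign $+$) or entirely outside (sign $-$), and how $M$ matches its nodes among themselves. So a pair has two states and a quadruple has six. Unless stated otherwise, the blocks receive independent uniform states, and only core edges can cross.

For $0\le p\le h$, the view $\xi_p$ consists of independent uniform numbers $s,t\in\{0,\dots,h-1\}$ together with the states of the first $s+p$ pairs and the first $t$ quadruples. The default view is $\xi_0$.

For an odd set $Z\subseteq[7]$, let $F_Z$ be the profile of the following experiment. The matching contains all seven edges $a_jb_j$. The set $U$ contains an independent random endpoint of $a_jb_j$ for each $j\in Z$, and no other core node. Then $\|F_Z\|=|Z|-\frac12$. We will prove:

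**Lemma 8.** *For every $\eta>0$ there is a $c'>0$ with the following property. Suppose that $h$ is large enough, $\ln r\le c'h$ and $k\le c'h^2$. Then for all odd $Z,Z'\subseteq[7]$ and every 2-element set $w\subseteq[7]\setminus(Z\cup Z')$,*
$$\big\|\,|F_{Z\cup w}-F_Z|\wedge F_{Z'}\big\|\le\eta.$$

Let us check that this implies Theorem 6. Take $\eta=1/200$. The second inequality in (1) is the case $Z=\{j\}$, $w=z'\setminus\{j\}$, $Z'=z$. For the first, note that $(F_Z-F_{Z\cup w})_+\le|F_{Z\cup w}-F_Z|\wedge F_Z$, and go from $z$ to $[7]$ in two steps. So (1) holds with $1/100$, which contradicts Lemma 7.

### 3.2 Exchanging blocks

We first show that non-crossing parts of the core hardly matter. This is the exchange argument of [Rot17], and it does not use the rank. Put $\alpha:=42\sqrt{2\ln r/h}$.

**Lemma 9.** *Let $B$ be a set of two or four core nodes. On the rest of the core, fix a distribution for $(U,M)$ with a constant odd number of crossing edges. Let $F_\sigma$ be the profile, for any of the views $\xi_p$, when $B$ is treated as a block in state $\sigma$. Then $\|F_\sigma-F_{\sigma'}\|\le\alpha$ for all states $\sigma,\sigma'$.*

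*Proof.* Give $B$ a uniform state $X$. Since $X$ is independent of the view, $I(X;\Omega,\xi_p)=I(X;\Omega\mid\xi_p)$.

Suppose that $|B|=2$ and fix $s,t$. By symmetry, the conditional information does not change if we replace $X$ by the state of pair number $s+p+1$. By the chain rule, these quantities sum over $s$ to at most $\ln r$. Hence $I(X;\Omega,\xi_p)\le\ln r/h$. For $|B|=4$ we use quadruple number $t+1$ and sum over $t$.

There are at most six states, and each profile has norm at most 7. So Pinsker's inequality gives $\sum_\sigma\|F_\sigma-\bar F\|\le42\sqrt{2\ln r/h}$, where $\bar F$ is the average profile. ∎

### 3.3 The rigidity of quadratic functions

The rank enters through a general fact: the $\binom d2$ products $y_jy_{j'}$ on $\{\pm1\}^d$ cannot be approximated from a space of dimension $o(d^2)$. In $L_2$ this is Bessel's inequality. Entropy arguments, however, only control errors in $L_1$, where even orthogonal systems can fail to be rigid [Mal22].

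We bridge this gap with an inequality from harmonic analysis. Its proof follows the obstacle method of Ouyang, Spector and Stockdale [OSS26]. A second-order version for the Gaussian measure is due to Chen, Chewi, Lu and Zhang (see [GM26]). We give the version for the torus in full.

Equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with the uniform probability measure. For $J=\{j,j'\}\in\binom{[d]}2$, let $R_J$ multiply the Fourier coefficient at $\zeta\in\mathbb Z^d\setminus\{0\}$ by $\zeta_j\zeta_{j'}/|\zeta|^2$, and let it annihilate constants. Write $|Rg|:=(\sum_J(R_Jg)^2)^{1/2}$. By Parseval's identity, $\mathbb E|Rg|^2\le\mathbb Eg^2$.

**Lemma 10.** *For every real $g\in L_2(\mathbb T^d)$ and $\lambda>0$, one has $\Pr[\,|Rg|>\lambda\,]\le4\,\mathbb E|g|/\lambda$.*

*Proof.* We show the bound $2\,\mathbb Eg/\lambda$ for $g\ge0$. The lemma follows by applying it to the positive and negative parts with $\lambda/2$. We may assume that $0<\mathbb Eg<\lambda$.

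Among all $\mu$ with $0\le\mu\le\lambda$ and $\mathbb E\mu=\mathbb Eg$, choose one that minimizes
$$\sum_{\zeta\ne0}\frac{|\hat g(\zeta)-\hat\mu(\zeta)|^2}{|\zeta|^2}.$$
A minimizer exists because this function is convex and continuous on a bounded closed convex subset of $L_2$. Let $v$ solve $-\Delta v=g-\mu$. Then $v$ lies in the Sobolev space $H^2$, and $R_{\{j,j'\}}(g-\mu)=-\partial_j\partial_{j'}v$.

The derivative of the objective in a mean-zero direction $f$ is $-2\,\mathbb E[vf]$. So moving mass from $\{\mu>0\}$ to $\{\mu<\lambda\}$ cannot increase $\mathbb E[v\mu]$. Both sets have positive measure. After adding a constant to $v$, we therefore have almost everywhere
$$\mu=\lambda\ \text{ on }\{v>0\},\qquad\mu=0\ \text{ on }\{v<0\}.$$

We use two standard facts about $f\in H^1$ [GT01, Lemmas 7.6 and 7.7]. The negative part $f_-$ lies in $H^1$ with $\nabla f_-=-\mathbf 1_{f<0}\nabla f$, and $\nabla f=0$ almost everywhere on $\{f=0\}$.

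The first fact gives
$$\mathbb E|\nabla v_-|^2=-\mathbb E[(g-\mu)v_-]=-\mathbb E[gv_-]\le0.$$
So $v_-$ is constant, and the constant is zero because $\mu\not\equiv0$. Thus $v\ge0$, and $\Pr[v\neq0]\le\mathbb E\mu/\lambda$.

The second fact, applied to $v$ and then to each $\partial_jv$, shows that $R_Jg=R_J\mu$ almost everywhere on $\{v=0\}$. Hence
$$\Pr[\,|Rg|>\lambda\,]\le\frac{\mathbb E\mu}\lambda+\frac{\mathbb E\mu^2}{\lambda^2}\le\frac{2\,\mathbb Eg}\lambda.\qquad∎$$

In the next lemma, $y\in\{\pm1\}^d$ and $J\in\binom{[d]}2$ are uniform.

**Lemma 11.** *Let $T(y,J)$ be a matrix of rank at most $k$, and let $p$ be a density on $\{\pm1\}^d$. For each $J$, let $\varphi_J:\{\pm1\}^J\to[0,b]$ be a function with quadratic Fourier coefficient $\beta_J$. Then*
$$\mathbb E_J|\beta_J|\le128\,\mathbb E_{y,J}\big|T(y,J)-p(y)\varphi_J(y_J)\big|+128\,b\sqrt{\frac{2D(p)}d}+\frac{3bk}{\binom d2}.$$

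*Proof.* Let $\mathcal V$ be the row space of $T$, and put
$$\rho(y):=\min_{v\in\mathcal V}\mathbb E_J|v_J-\varphi_J(y_J)|.$$
Flipping one coordinate of $y$ changes $\rho$ by at most $2b/d$. The bounded differences inequality [McD89] then gives $\mathbb Ee^{\lambda(\mathbb E\rho-\rho)}\le e^{\lambda^2b^2/(2d)}$ for all $\lambda>0$. Combine this with $\mathbb E[pf]\le D(p)+\ln\mathbb Ee^f$ and optimize $\lambda$ to get
$$\mathbb E\rho\le\mathbb E[p\rho]+b\sqrt{2D(p)/d}.$$
If $p(y)>0$, then $T(y,\cdot)/p(y)\in\mathcal V$. Hence $\mathbb E[p\rho]\le\mathbb E_{y,J}|T(y,J)-p(y)\varphi_J(y_J)|$. It remains to show that $\mathbb E_J|\beta_J|\le128\,\mathbb E\rho+3bk/\binom d2$.

Let $v(y)\in\mathcal V$ attain the minimum. Put $g_J(y):=v_J(y)-\varphi_J(y_J)$ and $e_J:=\mathbb E|g_J|$, so that $\mathbb E_J\,e_J=\mathbb E\rho$. Extend all functions of $y$ multilinearly and substitute $y_j=\cos\theta_j$. The new value at $\theta$ is the expectation of the old function under a product distribution, and averaging these distributions over $\theta$ gives the uniform one. So $\mathbb E_\theta|g_J|\le e_J$.

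For $\theta\in\mathbb T^d$, consider the square matrix $A_{J',J}:=(R_{J'}v_J)(\theta)$. Its rows lie in $\mathcal V$, so its rank is at most $k$. Its column $J=\{j,j'\}$ equals
$$-\tfrac12\beta_J\sin\theta_j\sin\theta_{j'}\cdot\mathbf e_J+\big((R_{J'}g_J)(\theta)\big)_{J'},$$
where $\mathbf e_J$ is the unit vector.

Suppose $\beta_J\ne0$. With probability at least $\frac14$, the coefficient of $\mathbf e_J$ has absolute value at least $|\beta_J|/4$. By Lemma 10, the second vector has Euclidean length at most $|\beta_J|/8$, except with probability $32e_J/|\beta_J|$. If both events occur, then $\mathbf e_J$ is within distance $\frac12$ of the column space of $A$. In that case the orthogonal projection $\Pi$ onto this space has $\Pi_{JJ}\ge\frac34$.

Since $\Pi$ has trace at most $k$, taking expectations yields
$$\sum_{J:\,\beta_J\ne0}\Big(\frac14-\frac{32e_J}{|\beta_J|}\Big)_+\le\frac43k.$$
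Using $|\beta_J|\le b/2$, we obtain $\sum_J(|\beta_J|/4-32e_J)\le\frac23bk$, as required. ∎

### 3.4 Switching two pairs

We now prove Lemma 8. Say $w=\{1,2\}$. We regard $(a_1,a_2)$ and $(b_1,b_2)$ as two additional pairs, and we write $J_0$ for the set of these two.

Let $3\le d\le h$ be a parameter. The *window* consists of $J_0$ and the pairs numbered $s+1,\dots,s+d-2$. We identify it with $[d]$ and denote its signs by $y\in\{\pm1\}^d$.

To *switch* two pairs means to replace their matching edges by the edge between their first nodes and the edge between their second nodes. This creates two crossing edges if the signs differ, and none otherwise. Switching $J_0$ produces $a_1b_1$ and $a_2b_2$.

For an outcome $\tau=(\omega,x)$ and $J\in\binom{[d]}2$, define
$$T_\tau(y,J):=\mathbb E\big[S_\omega(U,M)\,\mathbf 1_{\xi_0=x}\ \big|\ y\big],$$
where the core edges $3,\dots,7$ are treated as in $F_Z$ and the pairs in $J$ are switched.

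Given the view, $y$ and $J$, the set $U$ and the matching $M$ are independent. The law of $U$ does not depend on $J$, and the law of $M$ does not depend on $y$. So $T_\tau$ arises from $S_\omega$ by taking linear combinations of rows and of columns, and **$T_\tau$ has rank at most $k$**.

Define $T^*_\tau(y)$ in the same way, but with $Z'$ in place of $Z$ and without a switch. Put
$$\varphi_{\tau,J}(\sigma):=\mathbb E_y[T_\tau(y,J)\mid y_J=\sigma],\qquad\nu_\tau:=\mathbb E_yT_\tau^*(y),\qquad p_\tau:=T^*_\tau/\nu_\tau,$$
and let $\beta_{\tau,J}$ be the quadratic Fourier coefficient of $\varphi_{\tau,J}$. Omitting $\tau$ denotes the vector over all outcomes. Thus $\varphi_J(\sigma)$ and $\nu$ are profiles of norm at most 7.

For a parameter $C\ge1$, call $(\tau,J)$ *good* if $\nu_\tau>0$ and $\varphi_{\tau,J}\le C\nu_\tau$ everywhere. For every $J$,
$$\sum_{\tau:\ (\tau,J)\text{ not good}}\nu_\tau\le\frac1C\sum_\sigma\|\varphi_J(\sigma)\|\le\frac{28}C.\tag{2}$$

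#### 3.4.1 Good entries have product form

We claim that for every $J$,
$$\sum_{\tau:\ (\tau,J)\text{ good}}\mathbb E_y\big|T_\tau(y,J)-p_\tau(y)\varphi_{\tau,J}(y_J)\big|\le C\big(14\sqrt{2d/h}+2\alpha\big).\tag{3}$$
By symmetry it suffices to treat $J=J_0$. Write $y=(\sigma,y')$, where $\sigma$ gives the signs of $J_0$, and abbreviate $\varphi_\tau:=\varphi_{\tau,J_0}$. Define densities in $y'$ by
$$q_{\tau,\sigma}(y'):=\frac{T_\tau((\sigma,y'),J_0)}{\varphi_\tau(\sigma)},\qquad\bar p_\tau(y'):=\mathbb E_\sigma\,p_\tau(\sigma,y').$$
Terms with $\varphi_\tau(\sigma)=0$ vanish and can be ignored. For good $(\tau,J_0)$,
$$|T_\tau-p_\tau\varphi_\tau|\le C\min\{\varphi_\tau(\sigma),\nu_\tau\}\,|q_{\tau,\sigma}-\bar p_\tau|+C\nu_\tau|\bar p_\tau-p_\tau|.$$

To bound the second term, apply Lemma 9 with the view $\xi_{d-2}$ to each of the two pairs in $J_0$. This gives $\sum_\tau\nu_\tau\mathbb E_y|\bar p_\tau-p_\tau|\le2\alpha$.

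For the first term, fix $\sigma$. Let a coin $X$ choose between the experiments with profiles $\varphi_{J_0}(\sigma)$ and $\nu$, with probabilities proportional to their norms. Run the chosen experiment and draw $\Omega$. Given $\tau$ and $X$, the density of $y'$ is $q_{\tau,\sigma}$ or $\bar p_\tau$, respectively.

Let $Y_j$ be the sign of pair number $j$. For fixed $t$, the quantities
$$I\big(X;Y_j\mid\Omega,\ Y_1,\dots,Y_{j-1},\text{ the first }t\text{ quadruples}\big)$$
sum over $j$ to at most $\ln2$. Each $j$ lies in the window for fewer than $d$ of the $h$ values of $s$. Hence $I(X;y'\mid\tau)\le d/h$. Pinsker's inequality and the triangle inequality now give
$$\sum_\tau\min\{\varphi_\tau(\sigma),\nu_\tau\}\,\mathbb E_{y'}|q_{\tau,\sigma}-\bar p_\tau|\le14\sqrt{2d/h}.$$
This proves (3).

#### 3.4.2 The quadratic coefficient is small

In the experiment with profile $\nu$, the average of $D(p_\tau)$ equals $I(y;\Omega\mid\xi_0)\le\ln r$. So $\sum_\tau\nu_\tau\sqrt{D(p_\tau)}\le7\sqrt{\ln r}$.

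For each $\tau$ with $\nu_\tau>0$, set the columns of $T_\tau$ and the functions $\varphi_{\tau,J}$ to zero for all $J$ that are not good. Apply Lemma 11 with $b=C\nu_\tau$ and sum over $\tau$. By symmetry, $\|\,|\beta_J|\wedge\nu\|$ does not depend on $J$. Together with (2) and (3), we obtain
$$\big\|\,|\beta_{J_0}|\wedge\nu\big\|\le\eta_1:=\frac{28}C+128C\Big(14\sqrt{\frac{2d}h}+2\alpha+7\sqrt{\frac{2\ln r}d}\Big)+\frac{21Ck}{\binom d2}.$$

#### 3.4.3 Back to the core

Write $\varphi_{\pm\pm}$ for the four profiles $\varphi_{J_0}(\sigma)$. We have $\varphi_{--}=F_Z$, and $\|\varphi_{++}-\varphi_{--}\|\le\alpha$ by Lemma 9.

Also $\|\nu-F_{Z'}\|\le3\alpha$. To see this, use Lemma 9 once to rematch the quadruple $a_1,a_2,b_1,b_2$, and twice more to change the signs of its two pairs.

Now put
$$\Delta_1:=\tfrac12(\varphi_{+-}+\varphi_{-+})-F_Z=-2\beta_{J_0}+\tfrac12(\varphi_{++}-\varphi_{--}).$$
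The estimates above give $\|\,|\Delta_1|\wedge F_{Z'}\|\le2\eta_1+\frac72\alpha$.

The profiles $\varphi_{+-}$ and $\varphi_{-+}$ account for two of the four ways to choose one endpoint of $a_1b_1$ and one of $a_2b_2$. Exchanging the names $a_2$ and $b_2$ accounts for the other two, and yields a vector $\Delta_2$ with the same bound. Since $F_{Z\cup w}-F_Z=\frac12(\Delta_1+\Delta_2)$,
$$\big\|\,|F_{Z\cup w}-F_Z|\wedge F_{Z'}\big\|\le4\eta_1+7\alpha.$$

First choose $C$ large, then let $d$ be a sufficiently small constant fraction of $h$, and finally choose $c'$ small. This makes the right-hand side at most $\eta$. Lemma 8 is proved, and with it Theorems 6 and 1. ∎

## 4 Approximating the matching polytope

Let $K$ be a $(1+\varepsilon)$-approximation with an $(r,k)$-formulation. If $U$ is odd and $\varepsilon(|U|-1)\le\frac12$, then the function
$$|U|-\tfrac12-2x(E(U))$$
is nonnegative on $K$. At a perfect matching $M$ of a node set $V_0\supseteq U$, its value is $S(U,M)$. By Lemma 5, these rows of the matrix $S$ for $V_0$ form a sum of $r$ nonnegative matrices of rank at most $k+1$.

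For Theorem 3(a), let $|V_0|$ be the largest even number that is at most $m/2$, and apply Theorem 6. Part (b) needs different experiments, because $U$ is now much smaller than $V_0$.

### 4.1 The lower bound for small cuts

Let $u:=\lfloor\frac1{8\varepsilon}-\frac32\rfloor$. Since $\varepsilon\le1/40$, we have $\frac1{16\varepsilon}\le u\le\frac1{8\varepsilon}$, and sets of size $4u+7$ satisfy the condition above.

Let $N:=\lfloor(n-6)/(8u+8)\rfloor$. The claim is trivial unless $\varepsilon^2n/(k\ln n)$ is large, so we may assume that $N=\Omega(\varepsilon n)$. From now on, $k$ denotes the bound on the ranks, which changes it by at most a factor 2.

Following Sinha [Sin18], we let $U$ pick one block from each of several chunks. A *block* now has eight nodes, split into a left and a right half. Let $\Sigma$ be the set of its 105 perfect matchings, and fix a matching $\sigma_0\in\Sigma$ without edges between the halves. The node set $V_0$ consists of

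- the core $a_1,b_1,\dots,a_7,b_7$,
- $u$ *chunks* of $N$ blocks each, and
- $N-1$ *spare* blocks.

Labels refer to permutations of $V_0$.

In chunk $i$ we choose a uniform block $j_i$, put its left half into $U$ and match the block by $\sigma_0$. All other blocks, including the spare ones, stay outside $U$ and receive uniform matchings. The core nodes in $U$ are always $a_1,\dots,a_7$. All choices are independent.

The view consists of a uniform $t\in\{0,\dots,u-1\}$, the matchings in all $u$ chunks, and $j_1,\dots,j_t$. For a perfect matching $\kappa$ of the core, let $F_\kappa$ be the resulting profile.

**Lemma 12.** *Let $z$ be a line and $B:=\{a_j,b_j\mid j\notin z\}$. Let $\kappa,\kappa',\kappa^*$ be core matchings in which no edge leaves $B$. Suppose that $\kappa$ and $\kappa'$ agree outside $B$, and that $\kappa^*$ has no crossing edge inside $B$. Then for every $\theta>k/N$,*
$$\big\|\,|F_\kappa-F_{\kappa'}|\wedge F_{\kappa^*}\big\|\le\eta_2:=735\sqrt{2\theta\ln(r+1)}+7\,\frac{\ln210+(\ln r)/u}{\ln(\theta N/k)}.$$

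*Proof.* Regard $B$ as a block whose left half consists of its nodes $a_j$, identified so that $\kappa^*$ restricts to $\sigma_0$. Let $\sigma$ and $\sigma'$ be the restrictions of $\kappa$ and $\kappa'$. Together with the spare blocks, $B$ forms an additional chunk, numbered 0.

For $j\in[N]$ and $y\in\Sigma^N$, let $f_{\tau,j}(y)$ be the $\tau$-entry of the profile of the following experiment. In chunk 0, the set $U$ takes the left half of block $j$ and the blocks are matched by $y$. The other six core nodes are matched as in $\kappa$. Given the view, $M$ is determined by $y$, and the law of $U$ does not depend on $y$. So for fixed $\tau$, the functions $f_{\tau,1},\dots,f_{\tau,N}$ span a space of dimension at most $k$.

Define $\nu_{\tau,j}$ in the same way, but match the six core nodes as in $\kappa^*$, and average over $y$ with $y_j=\sigma_0$. For a function $f$ on $\Sigma^N$, let $Af\in\mathbb R^N$ be the vector with entries
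$$(Af)_i:=\mathbb E[f\mid y_i=\sigma]-\mathbb E[f\mid y_i=\sigma'].$$
By symmetry, the quantity that we want to bound equals
$$\mathbb E_j\sum_\tau\min\big\{|(Af_{\tau,j})_j|,\ \nu_{\tau,j}\big\}.\tag{4}$$

Let $\Pi^\tau$ be the orthogonal projection onto the span of the vectors $Af_{\tau,j}$. Call $j$ *heavy* for $\tau$ if $\Pi^\tau_{jj}>\theta$. At most $k/\theta$ indices are heavy.

*Indices that are not heavy.* For a density $f$, Pinsker's inequality and the subadditivity of entropy give $\|Af\|_2\le105\sqrt{2D(f)}$. Put $\mu_{\tau,j}:=\mathbb Ef_{\tau,j}$ and $D_{\tau,j}:=D(f_{\tau,j}/\mu_{\tau,j})$. If $j$ is not heavy, then
$$|(Af_{\tau,j})_j|\le\sqrt\theta\,\|Af_{\tau,j}\|_2\le105\,\mu_{\tau,j}\sqrt{2\theta D_{\tau,j}}.$$

Fix $j$, the view and the permutation in the label, and divide by the probability of the latter two. The $r$ remaining functions are nonnegative and sum to at most 7 pointwise. If their means are $7x_1,\dots,7x_r$, then $\sum_ix_i\le1$, and the $i$th relative entropy is at most $\ln(1/x_i)$. Since $\sum_ix_i\ln(1/x_i)\le\ln(r+1)$, it follows that
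$$\sum_\tau\mu_{\tau,j}D_{\tau,j}\le7\ln(r+1).$$
Also $\sum_\tau\mu_{\tau,j}\le7$. By the Cauchy–Schwarz inequality, these indices contribute at most $735\sqrt{2\theta\ln(r+1)}$ to (4).

*Heavy indices.* Run the experiment that defines $\nu$ with a uniform index $j_0$, and draw $\Omega$. Then the chunks $0,\dots,u$ are identically distributed. Let $Y$ denote the matchings in all of them. In each chunk we have $H(j_i\mid Y)\ge\ln(N/105)$. Exchanging chunk 0 with chunk $t+1$ gives
$$H(j_0\mid\tau)\ge\frac1u\sum_{t=0}^{u-1}H(j_{t+1}\mid\Omega,Y,j_1,\dots,j_t)\ge\ln\frac N{105}-\frac{\ln r}u.$$
If $j_0$ is heavy for $\tau$ with probability $q$, then on the other hand
$$H(j_0\mid\tau)\le\ln2+\ln N-q\ln(\theta N/k).$$
The heavy indices contribute at most $7q$ to (4), which gives the second term of $\eta_2$. ∎

*Proof of Theorem 3(b).* An odd set $Z\subseteq[7]$ and a pairing of $[7]\setminus Z$ define a core matching. It has the edges $a_jb_j$ for $j\in Z$, and the edges $a_ja_{j'}$ and $b_jb_{j'}$ for each pair $\{j,j'\}$. For $Z=\{j\}$ we pair the remaining points along the lines through $j$. For a line $Z$ we fix any pairing. Let $F_Z$ be the corresponding profile.

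The first inequality in (1) holds with $\eta_2$, by Lemma 12 applied to $F_z$ and $F_{[7]}$ with reference $F_z$.

For the second, let $\kappa$ be defined by $z'$ and the pairing along the other two lines through $j$. Apply Lemma 12 for the line $z'$ to $F_\kappa$ and $F_{z'}$, once with each of them as the reference. This gives $\|F_\kappa-F_{z'}\|\le2\eta_2$. Lemma 12 for the line $z$ gives $\|\,|F_\kappa-F_{\{j\}}|\wedge F_z\|\le\eta_2$.

So (1) holds with $3\eta_2$, and Lemma 7 implies $\eta_2\ge1/168$.

Choose $\theta=\Theta(1/\ln(r+1))$ so that the first term of $\eta_2$ equals $1/400$. If $\theta N>k$, the second term is at least $1/300$, which means that
$$r\ge\Big(\tfrac1{210}\,(\theta N/k)^{1/2100}\Big)^u.$$
If $\theta N\le k$, this inequality is trivial. Finally, we may assume that $r<n^u$. Then $\theta N=\Omega(\varepsilon^2n/\ln n)$, and the claim follows. ∎

### 4.2 A formulation of nearly linear dimension

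The construction rests on the widths of the Euclidean ball, estimated by Kashin [Kas77] and sharpened by Garnaev and Gluskin [GG84]. For $1\le k\le D$, there is a subspace of $\mathbb R^D$ of dimension at most $k$ that is within $\ell_\infty$-distance $O\big(\|x\|_2\sqrt{\ln(eD/k)/k}\big)$ of every $x\in\mathbb R^D$.

*Proof of Theorem 4.* Split $V$ into $\lceil n/g\rceil$ groups of at most $g$ nodes. There are at most $\lceil n/g\rceil^{2/\varepsilon}$ nonempty unions $X$ of at most $2/\varepsilon$ groups.

Let $P_M(X)$ be the matching polytope on such a set $X$. Its points satisfy $\|x\|_2^2\le|X|/2\le g/\varepsilon$. Put $\eta:=\varepsilon^2/4$. By the quoted result, there is a subspace $L_X\subseteq\mathbb R^{E(X)}$ of dimension $O(\varepsilon^{-5}g\ln n)$ that is within $\ell_\infty$-distance $\eta$ of every point of $P_M(X)$.

Let $K$ consist of all $x\ge0$ that satisfy the degree constraints and for which there are vectors $v_X\in L_X$ with
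$$\|x|_{E(X)}-v_X\|_\infty\le\eta\qquad\text{and}\qquad v_X\in P_M(X)+[-\eta,\eta]^{E(X)}$$
for all $X$. For each $X$, these are $O(n^2)$ linear inequalities and one convex constraint of dimension $\dim L_X$. By the choice of $L_X$, we have $P_M\subseteq K$.

Now let $x\in K$ and let $U$ be odd. If $|U|-1\ge1/\varepsilon$, then the degree constraints give
$$x(E(U))\le\frac{|U|}2\le(1+\varepsilon)\frac{|U|-1}2.$$
Otherwise $|U|\le2/\varepsilon$, so $U$ lies in one of the sets $X$. On $E(X)$, the vector $x$ is within $\ell_\infty$-distance $2\eta$ of $P_M(X)$. Hence
$$x(E(U))\le\frac{|U|-1}2+2\eta\binom{|U|}2\le(1+\varepsilon)\frac{|U|-1}2.$$
By Edmonds' description, $x\in(1+\varepsilon)P_M$. ∎

### 4.3 Open questions

We have not tried to optimize the constant in Theorem 1, and we do not know its best value. For approximations, the critical dimension is $n^{1+o(1)}$ when $\varepsilon$ is a small constant, and $\Theta(n^2)$ when $\varepsilon=O(1/n)$. For polynomially small $\varepsilon$ between these two regimes, Theorems 3 and 4 leave a gap.

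## References

[BDP15] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153, 2015.

[BP15] G. Braun, S. Pokutta. The matching polytope does not admit fully-polynomial size relaxation schemes. *SODA* 2015. arXiv:1403.6710.

[Edm65] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B, 1965.

[FMP+15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.

[FP13] H. Fawzi, P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.

[GG84] A. Yu. Garnaev, E. D. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1984.

[GJW18] M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018.

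[GM26] C. E. Gutiérrez, J. Manfredi. A direct obstacle proof of a dimension-free weak-type (1,1) bound for the Gaussian Riesz transforms. arXiv:2610.26478.

[GPT13] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[GT01] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[Kas77] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[Mal22] Yu. Malykhin. Widths and rigidity. arXiv:2205.03453.

[McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[Ope26] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[OSS26] Y. Ouyang, D. Spector, C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.

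[PP26] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Rot17] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM* 64, 2017. arXiv:1311.2369.

[Sau19] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.

[Sin18] M. Sinha. Lower bounds for approximating the matching polytope. *SODA* 2018. arXiv:1711.10145.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.
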